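\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\tf}{t_{\mathrm f}}
\newcommand{\ri}{\rho_{\mathrm i}}
\newcommand{\rf}{\rho_{\mathrm f}}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathcal E}
\newcommand{\Sp}{\mathcal V}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\n}{\mathsf n}

\title{How much work does a speed limit on power fluctuations cost in overdamped stochastic thermodynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Speed limits on the protocol raise the least dissipated work of a finite-time transition above its optimal transport value $\W_\infty$. For a Gaussian trap whose centre moves at speed at most $V$, the increase is of order $1/V$. We determine how far this order can be improved when the shape of the potential is free. We consider overdamped transitions of fixed duration $\tf$ between distinct, smooth, positive densities on the $d$-dimensional torus, and we bound by $V$ the equilibrium standard deviation of the injected power. For the moving Gaussian trap, this quantity is the speed of the centre. For $d\ge2$ we prove that, in thermal units and as $V\to\infty$, the least dissipated work is
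\[
\W_\infty+\frac{\W_\infty^2}{2V^2\tf^2}+o(V^{-2}),
\]
whether or not the final state is required to be an equilibrium. The lower bound also holds for $d=1$. The order $V^{-2}$ is exact in every dimension, even if the standard deviation is replaced by an $L^p$ norm with $2\le p<\infty$. Potentials that stay bounded as $V$ grows always pay at least order $1/V$.
\end{abstract}

\section{Introduction}

A colloidal particle cannot be driven from one state to another in finite time without dissipation. In the overdamped regime, the least dissipation is the squared Wasserstein distance between the states divided by the duration \cite{AMM11,AGMMM12}. The protocols that attain this value jump at both ends of the control horizon, a feature found by Schmiedl and Seifert \cite{SS07}. No actuator can reproduce such jumps.

Muratore-Ginanneschi and Sanders \cite{MS26} argue that a speed limit on the protocol must therefore be part of the model. They solve the resulting problem for a Gaussian trap whose centre obeys $|\dot\lambda_t|\le V$. At finite $V$ they distinguish transitions at minimum work, where the final potential is free, from optimal swift engineered equilibration \cite{MPGTC16}, where it must hold the target in equilibrium. The two costs have the same limit as $V\to\infty$. The authors point out that their derivation assumes a linear drift.

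Their optimal protocol has a boundary layer at each end of the horizon, and these layers cost work of order $1/V$. Earlier regularisations behave similarly. Both a penalty on the current acceleration \cite{AMM12} and a bound on it \cite{MSch17} give a correction of first order in the width of the layers. Boundary layers also appear for underdamped harmonic traps \cite{SM25}.

Is a cost of order $1/V$ forced by the speed limit, or does it come from the shape of the trap?

To pose this question we need a notion of speed for arbitrary potentials. We use the standard deviation of the injected power $\partial_tU_t$ in the instantaneous equilibrium. This is the Fisher--Rao speed of the protocol, whose integral is the thermodynamic length of \cite{SB83,Cr07}. It depends on the protocol alone, needs no parametrisation, and reduces to the constraint of \cite{MS26} for the moving trap. The same metric enters the counterdiabatic part of unconstrained optimal protocols \cite{ZD24}.

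In this note we answer the question for this speed limit and for smooth positive states on a torus. The true order of the cost is $V^{-2}$. In two or more dimensions we also find the coefficient. It equals half the square of the least entropy production rate, and depends on no other feature of the states. It is the same for the two problems of \cite{MS26}. We are not aware of an earlier determination of either the order or the coefficient for unrestricted potentials.

The lower bound follows from a differential inequality for the Hellinger distance between the state and the instantaneous equilibrium, in the spirit of Fisher-information speed limits \cite{ID20}. The matching protocols use thin, high barriers, which consume almost none of the allowed speed. That a periodic potential lowers the mobility is due to Lifson and Jackson \cite{LJ62}. That isotropic media approximate anisotropic ones is classical in homogenisation \cite{MaSp69}, and pumping by modulated wells and barriers is familiar from ratchets \cite{Pa98}. From convex integration \cite{DS09} we borrow the strategy of first solving an inequality and then restoring the equation by oscillations.

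\section{The work functional and the speed limit}

On $\T=\mathbb R^d/\mathbb Z^d$ we consider
\begin{equation}
\dd q_t=-\nabla U_t(q_t)\,\dd t+\sqrt2\,\dd B_t ,
\end{equation}
where $B_t$ is a Wiener process. Temperature and mobility equal one. We call a function \emph{piecewise smooth} if it is $C^\infty$ on each of finitely many closed slabs $[t_j,t_{j+1}]\times\T$ covering the horizon $[0,\tf]$. A \emph{protocol} is a continuous, piecewise smooth $U$. We fix its additive constant so that $\pi_t=\e^{-U_t}$ is a probability density. The free energy is then constant, as for a moving trap, and work means dissipated work. Unmarked integrals $\int$ are over space and $\iint$ over space and time.

The density of $q_t$ solves
\begin{equation}\label{fp}
\partial_t\rho+\nabla\cdot(\rho w)=0,\qquad w=-\nabla\mu,\qquad \mu=\ln(\rho/\pi).
\end{equation}
We always start from equilibrium, $\rho_0=\pi_0=\ri$. Differentiating the relative entropy $D(\rho|\pi)=\int\rho\mu$ shows that the mean work is
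\begin{equation}\label{work}
\W=\iint\rho\,\partial_tU=\iint\rho|w|^2+D(\rho_{\tf}|\pi_{\tf}).
\end{equation}
For $2\le p<\infty$, the speed limit is
\begin{equation}\label{limit}
\Sp_p(t):=\Big(\int\pi_t\,|\partial_tU_t|^p\Big)^{1/p}\le V\qquad\text{for all }t.
\end{equation}
Since $\int\pi\,\partial_tU=0$, the speed $\Sp_2$ is the standard deviation of the power. For a trap moved rigidly along a line, $\Sp_p$ is a constant multiple of $|\dot\lambda_t|$. For $U_t=(x-\lambda_t)^2/2+\text{const}$ we have $\Sp_2=|\dot\lambda_t|$.

Following \cite{MS26}, let $\W_p^{\rm mw}(V)$ be the infimum of $\W$ under \eqref{limit} and $\rho_{\tf}=\rf$. Let $\W_p^{\rm see}(V)$ be the infimum when we also require $\pi_{\tf}=\rf$. Then $\W_2^{\rm mw}\le\W_p^{\rm mw}\le\W_p^{\rm see}$. We denote by $v$ the quadratic Wasserstein distance between $\ri$ and $\rf$ divided by $\tf$, and put $\W_\infty=v^2\tf$.

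\begin{theorem}
Let $\ri\ne\rf$ be smooth positive probability densities on $\T$, let $\tf>0$ and let $2\le p<\infty$. The following hold for all sufficiently large $V$, with constants $C$ depending only on these data.
\begin{enumerate}[label={\upshape\bfseries R-\roman*}]
\item\label{R1} For every $d\ge1$,
\[
\W_2^{\rm mw}(V)\ge\W_\infty+\frac{v^4}{2V^2}-\frac C{V^3}.
\]
\item\label{R2} For $d\ge2$, as $V\to\infty$,
\[
\W_2^{\rm see}(V)\le\W_\infty+\frac{v^4}{2V^2}+o(V^{-2}).
\]
\item\label{R3} For every $d\ge1$, $\ \W_p^{\rm see}(V)\le\W_\infty+C/V^2$.
\item\label{R4} For every $d\ge1$, a protocol with $\rho_{\tf}=\rf$, $\Sp_2\le V$ and $U\le H$ has
\[
\W\ge\W_\infty+\frac{\e^{-H}}{CV}.
\]
\end{enumerate}
\end{theorem}

\subsection{The optimal transport bound}

We use the following regularity theorem \cite{Ca92,CE99}. Between smooth positive densities on $\T$, the optimal map is $x\mapsto x+\tf\nabla\phi_0(x)$, where $\phi_0$ is smooth and periodic and $\mathrm{Id}+\tf\nabla^2\phi_0>0$.

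Hence $x\mapsto x+t\nabla\phi_0(x)$ is a diffeomorphism for $0\le t\le\tf$. By characteristics, $\partial_t\phi+\frac12|\nabla\phi|^2=0$ has a smooth solution starting from $\phi_0$. The image $\rho^\star_t$ of $\ri$ under this diffeomorphism is smooth and positive, moves with velocity $\nabla\phi$, and satisfies $\int\rho^\star|\nabla\phi|^2=v^2$.

For any solution $(\rho,w)$ of the continuity equation,
$2\frac{\dd}{\dd t}\int\rho\phi=\int\rho\,(2w\cdot\nabla\phi-|\nabla\phi|^2)$.
If $\rho$ joins $\ri$ to $\rf$, the time integral of this expression is the same as for $\rho^\star$. Therefore
\begin{equation}\label{excess}
\iint\rho|w|^2=\W_\infty+\E,\qquad \E=\int_0^{\tf}E_t\,\dd t,\qquad E_t=\int\rho\,|w-\nabla\phi|^2 .
\end{equation}

\section{The ``naive'' synthesis}\label{sec:naive}

In the moving trap of \cite[Appendix B]{MS26}, the mean velocity rises from $0$ to $v$ in a push region, stays there along a turnpike, and returns to $0$ in a second push region. To leading order each push lasts $v/V$ and changes the velocity linearly. The extra work is thus $2v^3/(3V)+o(1/V)$.

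The same synthesis is available for general states. Take $\rho_t=\rho^\star_{\vartheta(t)}$ and $\pi_t\propto\rho_t\exp(\dot\vartheta\,\phi_{\vartheta(t)})$, where $\vartheta$ maps the horizon onto itself. Let $\dot\vartheta$ be a trapezoid that vanishes at both ends, with ramps of duration $C/V$. Then \eqref{fp} holds, \eqref{limit} holds for large $C$ and $V$, and
\[
\W=v^2\int_0^{\tf}\dot\vartheta^2\,\dd t=\W_\infty+O(1/V).
\]
The potential stays bounded as $V\to\infty$. By \ref{R4}, no family of bounded potentials has a better order.

\section{A lower bound for transitions at minimum work}

We prove \ref{R1}. Take a protocol with $\Sp_2\le V$ and $\rho_{\tf}=\rf$, and set
\[
a_t=2\|\sqrt\rho-\sqrt\pi\|_{L^2},\qquad I_t=\int\sqrt{\rho\pi}\,|w|^2 .
\]
We have $a^2/2=4-4\int\sqrt{\rho\pi}$. By \eqref{fp},
$\int\sqrt\pi\,\partial_t\sqrt\rho=\frac12\int\e^{-\mu/2}\,\nabla\cdot(\rho\nabla\mu)=I/4$.
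The function $\partial_t\sqrt\pi$ is orthogonal to $\sqrt\pi$ and has norm $\Sp_2/2$. Hence
$\int\sqrt\rho\,\partial_t\sqrt\pi=\int(\sqrt\rho-\sqrt\pi)\,\partial_t\sqrt\pi\ge-aV/4$.
Together these give
\begin{equation}\label{lag}
\frac{\dd}{\dd t}\frac{a^2}2\le Va-I,\qquad a_0=0 .
\end{equation}
In words, the actuator can sustain a current only after the state has built up a lag $a$ behind equilibrium.

By \eqref{work} and \eqref{excess}, $\W\ge\W_\infty+\E$. We may therefore assume $\E\le v^4/(2V^2)$. The equation for $\phi$ gives
\[
\frac{\dd}{\dd t}\int\rho|\nabla\phi|^2=\int\rho\,(w-\nabla\phi)\cdot\nabla|\nabla\phi|^2 ,
\]
so $\int\rho|\nabla\phi|^2\ge v^2-C/V$ at all times. Moreover $\int(\rho-\pi)_+\le a/2$. Whenever $a\le v^2/V$, it follows that
\[
\int\min(\rho,\pi)\,|\nabla\phi|^2\ge A_0:=v^2-C_0/V
\]
for a constant $C_0$. Since $\min(\rho,\pi)$ is at most both $\rho$ and $\sqrt{\rho\pi}$, the triangle inequality yields
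\begin{equation}\label{triangle}
\sqrt{E_t}+\sqrt{I_t}\ge\sqrt{A_0}\qquad\text{whenever }a_t\le v^2/V.
\end{equation}

Put $A=A_0-2v^3/(V\sqrt{\tf})$, which is positive for large $V$. We claim that $a$ reaches $A/V$. If it did not, \eqref{lag} would give $\int_0^{\tf}I\,\dd t\le A\tf$. Then \eqref{triangle} would give $\sqrt\E\ge\sqrt{\tf}\,(\sqrt{A_0}-\sqrt A)\ge v^2/V$, against our assumption.

Consider the time interval that ends when $a$ first equals $A/V$ and starts at the preceding zero of $a$. In its interior $\theta=Va/A$ lies in $(0,1)$. By \eqref{triangle} and the Cauchy--Schwarz inequality, $A\le E/(1-\theta)+I/\theta$. Using \eqref{lag}, we get
\begin{equation}
E\ge\frac{1-\theta}\theta\,(Va-I)\ge\frac{1-\theta}\theta\,a\dot a=\Big(\frac AV-a\Big)\dot a .
\end{equation}
Integration gives $\E\ge A^2/(2V^2)$. Since $A=v^2-O(1/V)$, this proves \ref{R1}.

\section{A refined synthesis: inclusion of thin barriers}

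The construction is guided by the following picture, on which the proof does not rely. A Gaussian trap of width $\ell$ dragged at speed $v$ has $\Sp_2=v/\ell$. The narrowest admissible one has $\ell=v/V$. A particle in it acquires the mean velocity $v(1-\e^{-t/\ell^2})$, and this start contributes $v^2\ell^2/2=v^4/(2V^2)$ to $\E$. This is the constant in \ref{R1}. The state $\ri$ is not such a narrow Gaussian. In two or more dimensions, however, barriers can cut it into thin needles along the flow, each of which behaves like one.

\subsection{Relaxing the Fokker--Planck equation}

A \emph{plan} is a triple $(\rho,\pi,w)$ with the following properties. The positive probability densities $\rho$ and $\pi=\e^{-U}$ are continuous and piecewise smooth. Both equal $\ri$ at $t=0$ and $\rf$ at $t=\tf$. The field $w$ is piecewise smooth and $\partial_t\rho+\nabla\cdot(\rho w)=0$. We do not require $w=-\nabla\mu$. We define $\mu$, $\Sp_p$ and $\E$ as before, and set
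\begin{equation}
\sigma=|w|^2+w\cdot\nabla\mu,\qquad\Delta=\iint\rho\,\sigma_+ .
\end{equation}
The inequality $\sigma\le0$ says that the thermodynamic force supplies at least the power lost to friction. We call $\Delta$ the \emph{deficit}. Differentiating $D(\rho|\pi)$ and using \eqref{excess}, we find the work of a plan:
\begin{equation}\label{planwork}
\W:=\iint\rho\,\partial_tU=-\iint\rho\,w\cdot\nabla\mu=\W_\infty+\E-\iint\rho\,\sigma .
\end{equation}
We say that a plan is \emph{at rest} when $\rho=\pi=\rf$ and $w=0$. Barriers turn a plan with a small deficit into a true protocol.

\begin{lemma}\label{lem:barriers}
There are $N,\tau_0>0$, depending only on $\rf$, with the following property. Let a plan be at rest on $[\tf-\tau,\tf]$, where $0<\tau<\tau_0$, and let $\Delta<\tau^N$. Then there is a protocol from $\ri$ that ends in equilibrium at $\rf$, has speed at most $\sup_t\Sp_p+1$, and does work at most
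\[
\W+\tf\|\partial_tU\|_\infty\sqrt{2\Delta}+2\tau .
\]
Here $\Sp_p$, $\W$ and $U$ refer to the plan.
\end{lemma}

The proof is in Appendix~\ref{app:barriers}. It remains to construct plans.

\subsection{The turnpike}\label{sec:turnpike}

We first freeze the optimal velocity field near the two ends of the horizon. Put
\[
h=V^{-3/4},\qquad s=\min(t,\tf-t).
\]
Fix a smooth non-increasing function $\beta$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $\alpha(t)\in[0,1]$ be piecewise smooth and equal to $1$ except where $s=O(V^{-2})$.

Let $\rho^-$ be $\ri$ transported forward from $t=0$ by $\alpha\nabla\phi_0$. Let $\rho^+$ be $\rf$ transported backward from $t=\tf$ by $\alpha\nabla\phi_{\tf}$. Define
\[
\bar\rho=\rho^\star+\beta\Big(\frac t{4h}\Big)(\rho^--\rho^\star)+\beta\Big(\frac{\tf-t}{4h}\Big)(\rho^+-\rho^\star).
\]
For $s\ge h$, let $\psi$ be the zero-mean solution of $\nabla\cdot(\bar\rho\nabla\psi)=-\partial_t\bar\rho$. For $h\le s\le4h$ it equals $\phi_0$ or $\phi_{\tf}$ up to a constant, and we extend it unchanged to $s<h$. Then $\bar\rho$ and $\bar w=\alpha\nabla\psi$ solve the continuity equation on the whole horizon.

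For $h\le s\le8h$, Taylor's formula shows that $\bar\rho-\rho^\star$ and its first two time derivatives are $O(h^2)$, $O(h)$ and $O(1)$, in every $C^k(\T)$. Schauder estimates give $\partial_t\psi=O(1)$ and $\nabla\psi-\nabla\phi=O(h)$. These bounds also hold for $s<h$, and $\nabla\psi=\nabla\phi$ for $s\ge8h$. Since $h^3=o(V^{-2})$,
\begin{equation}\label{Ebar}
\bar\E:=\iint\bar\rho\,|\bar w-\nabla\phi|^2=v^2\int_0^{\tf}(1-\alpha)^2\,\dd t+o(V^{-2}).
\end{equation}

\subsection{A hidden Gaussian trap}

Let $\gamma(t)$ be $0$ for $s\le2h^2$, $1$ for $s\ge h$, and linear in between. Put $\bar\pi\propto\bar\rho\,\e^{\gamma\psi}$. Then $(\bar\rho,\bar\pi,\bar w)$ is a plan with
\[
\partial_t\ln\bar\pi=O(1/h)=o(V),\qquad\bar\sigma=\alpha(\alpha-\gamma)|\nabla\psi|^2 .
\]
It uses a negligible share of the allowed speed, but it lacks the power $\bar\sigma$.

For $d\ge2$ we supply this power through a fine ripple whose crests follow the flow. The position across the ripple acts as an extra coordinate $z$, along which motion dissipates almost nothing. In this coordinate we place a unit Gaussian state with mean $c(t,x)$ in a unit Gaussian trap with centre $c+m$. Dragging the state delivers the power $m\,\partial_tc$, and the speed spent is $|\partial_t(c+m)|$.

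Below, $\kappa_p$ is the $L^p$ norm of a standard normal variable, so $\kappa_2=1$. The symbol $O(V^{-\infty})$ means $O(V^{-k})$ for every $k$.

\begin{lemma}\label{lem:hidden}
Let $d\ge2$ and $R=\ln V$, and suppose $\alpha=0$ on $[\tf-\tau,\tf]$. Let $c,m$ be continuous, piecewise smooth functions that vanish for $t=0$, for $t\ge\tf-\tau$ and for $s\ge3h$. Assume that they are bounded uniformly in $V$, that their first derivatives are bounded by a power of $V$, and that
\begin{equation}\label{slack}
S:=m\,\partial_tc-\bar\sigma\ge2R\,|\bar w\cdot\nabla m| .
\end{equation}
Then for large $V$ there is a plan, at rest on $[\tf-\tau,\tf]$, such that $\Delta=O(V^{-\infty})$, $\|\partial_tU\|_\infty$ is bounded by a power of $V$, and
\begin{align}
\W&\le\W_\infty+\bar\E+2\iint\bar\rho\,S+O(V^{-\infty}),\label{hiddenwork}\\
\Sp_p&\le(\kappa_p+2/R)\,\|\partial_t(c+m)\|_{L^p(\bar\pi)}+O(1/h).\label{hiddenspeed}
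\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:hidden}.

\subsection{Asymptotically optimal swift engineered equilibration}

We now prove \ref{R2}, and \ref{R3} for $d\ge2$. Fix $0<\eta<1/2$. The symbols $O$ and $o$ refer to $V\to\infty$ at fixed $\eta$. Put
\[
g=\sqrt{|\nabla\psi|^2+\eta^2},\qquad\ell=(1+2\eta)\frac{\sqrt{v^2+\eta^2}}V,\qquad\tau=\eta\ell^2 .
\]
In each of the two windows $s\le3h$, the function $g$ does not depend on time.

\emph{Starting.} For $t\le h^2$ take
\[
\alpha=\min\{1,(1+\eta)(1-\e^{-t/\ell^2})\},\qquad m=\alpha\ell g,\qquad c|_{t=0}=0 .
\]

\emph{Stopping.} For $s=\tf-t\le h^2$ take $\alpha=0$ if $s<2\tau$ and $\alpha=1$ otherwise. Let $m=gM(s)$ with
\[
M(s)=\begin{cases}(s-\tau)_+\sqrt{2/\tau},&s\le2\tau,\\[2pt]
\min\{\ell,\sqrt{2(s-\tau)}\},&s\ge2\tau .\end{cases}
\]
On the \emph{last stretch} $\tf-t\le\tau+\ell^2/2$, set $c=-m$. The hidden trap then stands still, and the motion is driven by the stored free energy.

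\emph{Joining the turnpike.} In both windows, continue $m$ piecewise linearly in $s$ through the values $\ell g,\ h,\ h,\ 0$ at $s=h^2,\ 2h^2,\ h,\ 2h$, and by zero afterwards. For $s\le h$, outside the last stretch, define $c$ by continuity and
\begin{equation}\label{cdef}
m\,\partial_tc=\bar\sigma+h\alpha^2\,\mathbf 1_{\{s<2h^2\}} .
\end{equation}
Keep $c$ constant in time for $h\le s\le2h$, and bring it linearly to zero at $s=3h$.

We check the speed first, taking $V$ so large that $\ell g\le h\le\eta^2$. For $t\le h^2$, equation \eqref{cdef} reads $\partial_tc=\alpha(|\nabla\psi|^2+h)/(\ell g)$. Hence
\[
0\le\partial_t(c+m)\le(\alpha/\ell+\ell\dot\alpha)\,g\le(1+\eta)\,g/\ell .
\]
On the last stretch, $\partial_t(c+m)=0$. On the rest of $\{s\le2h^2\}$ we have $m\ge\ell g$, so $0\le\partial_tc\le g/\ell$, while $|\partial_tm|\le1/h$. For $2h^2\le s\le h$ we have $\partial_tc=O(1/h)$. Thus $c=O(h^2/\ell+1)=O(1)$, and both time derivatives are $O(1/h)$ for all $s\ge2h^2$. For $s\le2h^2$ we have $\bar\pi=\bar\rho$ and $\int\bar\rho g^2=v^2+\eta^2+o(1)$. Consequently, at all times,
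\begin{equation}\label{speedcheck}
\|\partial_t(c+m)\|_{L^2(\bar\pi)}\le\frac{1+\eta}{1+2\eta}V+o(V),\qquad\|\partial_t(c+m)\|_\infty=O(V).
\end{equation}
The formulas also show that all first derivatives of $c$ and $m$ are bounded by a power of $V$.

Next we check \eqref{slack}. For $s>2h^2$ both sides vanish. For $s<2h^2$ the right side is $O(\alpha^2\ell\ln V)$, which is smaller than $h\alpha^2$ for large $V$. There $S=h\alpha^2$, except on the last stretch. On the last stretch, $S=\eta^2$ for $s>2\tau$, while $S=g^2MM'\ge0$ and $\bar w=0$ for $s<2\tau$. So \eqref{slack} holds. Moreover,
\[
\iint\bar\rho\,S\le4h^3+\frac{\eta^2\ell^2}2+\tau\max g^2,\qquad\int_0^{\tf}(1-\alpha)^2\,\dd t\le\frac{\ell^2}2+2\tau .
\]

We apply Lemma~\ref{lem:hidden} and then Lemma~\ref{lem:barriers}. The latter applies because $\Delta=O(V^{-\infty})$, while $\tau$ is a fixed multiple of $V^{-2}$. By \eqref{hiddenspeed} and \eqref{speedcheck}, the resulting protocol has $\Sp_2\le V$ for large $V$. By \eqref{Ebar} and \eqref{hiddenwork}, its work is at most
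\[
\W_\infty+\frac{v^2\ell^2}2+C\eta\ell^2+o(V^{-2}),
\]
with $C$ independent of $\eta$. Letting $V\to\infty$ and then $\eta\to0$ proves \ref{R2}.

For general $p$ and fixed $\eta$, the same steps give $\Sp_p=O(V)$. Rescaling $V$ proves \ref{R3} for $d\ge2$. In one dimension there is no room for a transverse ripple. We prove \ref{R3} in that case in Appendix~\ref{app:one}.

\section{Speed limits versus bounds on the height of the potential}

We prove \ref{R4}, which shows that high barriers are necessary. Since $\pi\ge\e^{-H}$, the Poincar\'e inequality on $\T$ gives
\[
E_t=4\int\pi\,\e^{-\phi}\,\big|\nabla\e^{(\mu+\phi)/2}\big|^2\ge\frac{\e^{-H}}C\,\inf_{\Lambda\in\mathbb R}\big\|\e^{\mu/2}-\Lambda\e^{-\phi/2}\big\|_{L^2(\omega)}^2 ,
\]
where we have inserted the bounded weight $\omega=\min(\pi_t,\ri)$. By \eqref{lag}, $a_t\le Vt$, so $\|\e^{\mu/2}-1\|_{L^2(\omega)}\le Vt/2$. By \eqref{limit}, $\|\omega-\ri\|_{L^1}\le Vt$. The quantity
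\[
\inf_\Lambda\big\|1-\Lambda\e^{-\phi_t/2}\big\|^2_{L^2(\omega)}=\int\omega-\frac{(\int\omega\,\e^{-\phi_t/2})^2}{\int\omega\,\e^{-\phi_t}}
\]
is continuous in $t$ and in $\omega\in L^1$. It is positive at $t=0$, $\omega=\ri$, because $\phi_0$ is not constant. After enlarging $C$, we obtain $E_t\ge\e^{-H}/C$ for $t\le1/(CV)$. Integration proves \ref{R4}.

We collect the consequences of the theorem, under its hypotheses.
\begin{enumerate}[label={\upshape\bfseries T-\roman*}]
\item Without any assumption of linear drift, the costs of the two problems of \cite{MS26} tend to $\W_\infty$. They differ by $O(V^{-2})$, and by $o(V^{-2})$ if $d\ge2$ and $p=2$.
\item A speed limit combined with a fixed, sufficiently large bound on the potential costs exactly order $1/V$, by Section~\ref{sec:naive} and \ref{R4}. The speed limit alone costs exactly order $V^{-2}$.
\item Every family of protocols with extra work $O(V^{-2})$ has $\sup U\ge\ln V-O(1)$.
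\end{enumerate}

\section{Conclusions}

The $1/V$ cost of a speed-limited Gaussian trap is not intrinsic to a limit on power fluctuations. For smooth positive states on a torus of dimension at least two, the best possible correction under $\Sp_2\le V$ is $v^4/(2V^2)$. To this order, the speed limit acts as a dead time $v^2/(2V^2)$ subtracted from the horizon. Our protocols pay the whole of it when they start the motion. Stopping in exact equilibrium adds nothing at this order.

These protocols have fine spatial structure, and we have not estimated the resolution they need. We make no claim about pointwise bounds on $\partial_tU$ or on the rate of change of the force, about soft penalties, or about unbounded configuration spaces. In particular, the theorem covers periodised Gaussian states, but not Gaussians on the line. The sharp coefficient for $d=1$, and for $p>2$, remains open.

\appendix
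\section*{Appendices}

\section{Thin barriers}\label{app:barriers}

We prove Lemma~\ref{lem:barriers}. Until the last subsection we work on $[0,\tf-\tau]$. We choose three small parameters in the order $\eta$, $\delta$, $\varepsilon$. Brackets $\langle\cdot\rangle$ denote the mean over a $1$-periodic variable $y$.

\subsection{Choice of the barriers}

Let $u=w+\nabla\mu$. For a unit vector $\xi$ and a number $r\ge1$, define
\[
\Gamma(\xi,r)=|u-(u\cdot\xi)\xi|^2+\frac{(u\cdot\xi+(r-1)\,w\cdot\xi)^2}r .
\]
At every point, $\inf\Gamma\le4\sigma_+$. If $u=0$, take $r=1$. Otherwise take $\xi=u/|u|$ and put $P=w\cdot\xi$, so that $\sigma=P|u|$. If $P=0$, let $r\to\infty$. If $P\ne0$, take $r=1+|u|/|P|$. This gives $\Gamma=0$ for $P<0$, and $\Gamma=4|u|^2/r\le4\sigma$ for $P>0$.

By continuity and compactness, we can divide the slabs into finitely many small space-time boxes $Q_j$, with constants $(\xi_j,r_j)$, so that
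\begin{equation}\label{gamma}
\sum_j\iint_{Q_j}\rho\,\Gamma(\xi_j,r)<4\Delta+\eta
\end{equation}
when $r=r_j$ on $Q_j$. Choose smooth cutoffs $\chi_j\in[0,1]$ supported in the interior of $Q_j$. If the sets $Q_j\cap\{\chi_j\ne1\}$ are small enough, then \eqref{gamma} holds for every function $r(t,x)\in[1,r_j]$ that equals $r_j$ where $\chi_j=1$.

Let $\omega(y)\in[0,1]$ be smooth and periodic, equal to $1$ on an interval of length $\delta$, and supported in one of length $2\delta$. Put $b_H=\e^{-H\omega}/\langle\e^{-H\omega}\rangle$. The number
$\langle1/b_H\rangle=\langle\e^{H\omega}\rangle\langle\e^{-H\omega}\rangle$
is the mean of $\cosh\big(H(\omega(y)-\omega(y'))\big)$. It therefore increases from $1$ as $H$ increases from $0$. It is also at least $\delta(1-2\delta)\e^H$. Hence it equals $r_j$ at some $H_j=O(\ln(1/\delta))$.

On $Q_j$ set $\xi=\xi_j$, $b(t,x,y)=b_{H_j\chi_j(t,x)}(y)$ and $r=\langle1/b\rangle$. Then \eqref{gamma} holds. Since $b\le1/(1-2\delta)$ and $\partial_t\ln b=-H_j\,\partial_t\chi_j\,(\omega-\langle b\omega\rangle)$, we have
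\begin{equation}\label{thin}
\langle b\rangle=1,\qquad\langle|b-1|\rangle=O(\delta),\qquad\langle b\,|\partial_t\ln b|^p\rangle=O\big(\delta\ln^p(1/\delta)\big).
\end{equation}

\subsection{An approximate solution}

Let $G$ and $K$ be the periodic zero-mean solutions of
\[
\partial_yG=b-1,\qquad\partial_yK=\Big(\frac1{rb}-1\Big)\,\xi\cdot\nabla\mu .
\]
They vanish near the boundary of each box. We evaluate $b,G,K$ at $y=\xi\cdot x/\varepsilon$ and define
\begin{align*}
\tilde\rho&=\rho+\varepsilon\,\nabla\cdot(\rho G\xi),\\
(\tilde\rho\tilde w)_i&=\rho w_i-\varepsilon\,\xi_i\,\partial_t(\rho G)+\varepsilon\sum_l\partial_l\big(\rho G\,(\xi_lw_i-w_l\xi_i)\big).
\end{align*}
The last sum is divergence free by antisymmetry, so $(\tilde\rho,\tilde w)$ solves the continuity equation exactly. Also,
\[
\tilde\rho=\rho b+O(\varepsilon),\qquad\tilde w=w+(1/b-1)(w\cdot\xi)\xi+O(\varepsilon).
\]

Our protocol $\hat U$ is defined by $\hat\pi=\e^{-\hat U}\propto\tilde\rho\,\e^{-\mu-\varepsilon K}$. It agrees with $U$ at $t=0$ and at $t=\tf-\tau$. An integration by parts shows that the normalising constant is $1+O(\varepsilon)$, with time derivative $O(\varepsilon)$. The fast variable does not depend on time, so
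\begin{equation}\label{pihat}
\hat\pi=\pi b+O(\varepsilon),\qquad\partial_t\hat\pi=\partial_t(\pi b)+O(\varepsilon).
\end{equation}
As $\varepsilon\to0$, the speed of $\hat U$ converges, uniformly in $t$, to
\[
\Big(\int\pi\,\langle b\,|\partial_t\ln\pi+\partial_t\ln b|^p\rangle\Big)^{1/p}\le\Sp_p+O\big(\delta^{1/p}\ln(1/\delta)\big).
\]
Here we used Minkowski's inequality and \eqref{thin}.

\subsection{Comparison with the true dynamics}

Let $\hat\rho$ solve \eqref{fp} for $\hat U$, starting from $\ri$. The residual of the approximate solution is
\[
\tilde u:=\tilde w+\nabla\ln\frac{\tilde\rho}{\hat\pi}=u-(u\cdot\xi)\xi+\frac{u\cdot\xi+(r-1)\,w\cdot\xi}{rb}\,\xi+O(\varepsilon).
\]
Thus $\iint\tilde\rho\,|\tilde u|^2$ converges to the left side of \eqref{gamma}. The standard relative entropy computation (compare \cite{BRS16}) gives
\[
\frac{\dd}{\dd t}D(\tilde\rho|\hat\rho)=\int\tilde\rho\,\Big(\tilde u-\nabla\ln\frac{\tilde\rho}{\hat\rho}\Big)\cdot\nabla\ln\frac{\tilde\rho}{\hat\rho}\le\frac14\int\tilde\rho\,|\tilde u|^2 .
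\]
By Pinsker's inequality and \eqref{thin}, for small $\varepsilon$,
\begin{equation}\label{close}
\sup_t\|\hat\rho_t-\rho_t\|_{L^1}\le\sqrt{2\Delta+\eta}+O(\delta).
\end{equation}

To estimate the work, put $f=\hat\rho/\hat\pi$. By \eqref{pihat}, $1/\hat\pi$ and $\partial_t\hat U$ are bounded uniformly in $\varepsilon$, and
\[
\hat\W=-\iint f\,\partial_t\hat\pi=\iint\hat\rho\,\partial_tU-\iint f\pi\,\partial_tb+O(\varepsilon).
\]
By \eqref{work}, $\iint\hat\rho\,|\nabla\ln f|^2\le\hat\W\le\tf\|\partial_t\hat U\|_\infty$. Hence $\iint(f+|\nabla f|)$ is bounded uniformly in $\varepsilon$. Since $\partial_tb=\varepsilon\,\xi\cdot\nabla(\partial_tG)+O(\varepsilon)$, an integration by parts gives $\iint f\pi\,\partial_tb=O(\varepsilon)$.

We now use \eqref{close} and take $\eta$, $\delta$ and $\varepsilon$ small. The speed is then at most $\sup_t\Sp_p+1$, and
\[
\hat\W\le\W+\tf\|\partial_tU\|_\infty\sqrt{2\Delta}+\tau,\qquad\|\hat\rho_{\tf-\tau}-\rf\|_{L^1}\le2\tau^{N/2}.
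\]

\subsection{Reaching the target exactly}

Count time from $\tf-\tau$. Let $\rho^\circ_t$ be the relaxation of $\hat\rho_{\tf-\tau}$ in the fixed potential $-\ln\rf$, and put
\[
\check\rho_t=\rf+\beta(3t/\tau)(\rho^\circ_t-\rf),\qquad0\le t\le\tau .
\]
For small $t$, the relaxation semigroup maps $L^1$ to each $C^k$ with norm at most a power of $1/t$. Therefore
$\|\check\rho-\rf\|_{C^4([\tau/4,\tau]\times\T)}\le C\tau^{N/2-N'}$,
where $C$ and $N'$ depend only on $\rf$. Take $N=2N'+2$.

Solve $\nabla\cdot(\check\rho\nabla\check\mu)=\partial_t\check\rho$ with $\int\check\mu=0$, and let $\e^{-\check U}\propto\check\rho\,\e^{-\check\mu}$. Then $\check\rho$ solves \eqref{fp} for $\check U$. By uniqueness for the elliptic equation, $\check U=-\ln\rf$ for $t\le\tau/3$ and for $t\ge2\tau/3$. In between, Schauder estimates for this equation and its time derivative give $|\partial_t\check U|\le C\tau\le1$, provided $\tau_0$ is small. This last piece has speed at most $1$, does work at most $\tau$, and ends in equilibrium at $\rf$. \qed

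\section{Realisation of the hidden Gaussian trap}\label{app:hidden}

We prove Lemma~\ref{lem:hidden}. We treat the two windows $s\le3h$ separately, and keep the plan $(\bar\rho,\bar\pi,\bar w)$ between them, where $\bar\sigma=0$. In each window $\psi$ does not depend on time.

\subsection{Flow tubes}

Let $X_a$ be the flow of $\nabla\psi$. Each point with $\nabla\psi\ne0$ lies in a small coordinate disc $D$ of its level hypersurface. Since $\psi$ increases strictly along non-constant orbits, $(a,x)\mapsto X_a(x)$ is a diffeomorphism from $\mathbb R\times D$ onto an open invariant set. Countably many such sets $O_1,O_2,\dots$ cover $\{\nabla\psi\ne0\}$. Each set $O_j\setminus\bigcup_{i<j}O_i$ is invariant, so it is the union of the orbits through a Borel subset of its disc $D_j$.

By inner regularity, there are finitely many compact sets $K_j$ inside these Borel subsets, and a number $L$, such that the tubes $X_{[-L,L]}(K_j)$ cover $\{\nabla\psi\ne0\}$ up to volume $\e^{-V}$. The longer tubes $X_{[-L-2,L+2]}(K_j)$ are compact and disjoint. They stay disjoint when each $K_j$ is replaced by a small neighbourhood in $D_j$. In each tube, multiply a cutoff in $a$ of slope at most one by a cutoff on $D_j$, and add the results. We obtain a smooth $\chi:\T\to[0,1]$, supported in the enlarged tubes, with
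\begin{equation}\label{tubes}
|\nabla\psi\cdot\nabla\chi|\le1,\qquad\big|\{\nabla\psi\ne0,\ \chi\ne1\}\big|\le\e^{-V}.
\end{equation}
In each tube, let $\theta$ be the first coordinate of the disc. This is where we need $d\ge2$. In the coordinates $(a,\theta,\dots)$ we have $\bar w=\alpha\,\partial_a$.

From now on, $c$ and $m$ stand for $\chi c$ and $\chi m$, while $S$ keeps its original meaning.

\subsection{The profile of the ripple}

Let $\n$ and $\Phi$ be the standard normal density and distribution function. Choose a smooth $\zeta(z)\in[0,1]$ equal to $1$ on $[-R,R]$ and to $0$ outside $[-3R,3R]$, with $|\zeta'|\le1/R$ and $|\zeta''|\le1$. For large $V$ we have $|c|+|m|\le R/4$. For a number $|c|\le R/4$ define
\[
Z_c(z)=z-c\,\zeta(z),\qquad\n_c=\n(Z_c)\,Z_c',\qquad F_c(y)=\Phi(Z_c(z))\quad\text{where }y=\Phi(z).
\]
The map $F_c$ is a diffeomorphism of $[0,1]$ and is the identity near the ends. So $F_c(y)-y$ extends to a smooth periodic function. We have $\partial_yF_c\,\dd y=\n_c\,\dd z$, and
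\begin{equation}\label{profile}
-\frac{\partial_cF_c}{\partial_yF_c}\,\partial_y=\frac\zeta{Z_c'}\,\partial_z,\qquad\partial_c\ln\n_c=\zeta Z_c-\frac{\zeta'}{Z_c'} .
\end{equation}
Under $\n_c$, the variable $Z_c$ is standard normal. Hence $\{|z|>R\}$ has mass $O(\e^{-R^2/4})=O(V^{-\infty})$, and $\|\partial_c\ln\n_c\|_{L^p(\n_c)}\le\kappa_p+2/R$.

\subsection{The plan}

Write $D_t=\partial_t+\bar w\cdot\nabla$, and take densities with respect to the coordinate volume of a tube. For a large wave number $k$, evaluate $G=F_{c(t,x)}(y)-y$ and $\nu=\ln(\n_c/\n_{c+m})$ at $y=k\theta$. Define
\[
\rho=\bar\rho+\frac1k\,\partial_\theta(\bar\rho G),\qquad
w=\bar w-\frac{\bar\rho\,D_tG}{k\rho}\,\partial_\theta,\qquad
\pi\propto\rho\,\e^{-\bar\mu-\nu},
\]
where $\bar\mu=\ln(\bar\rho/\bar\pi)$. In these coordinates $(\partial_t+\alpha\partial_a)\bar\rho=0$. It follows that $(\partial_t+\alpha\partial_a)\rho=k^{-1}\partial_\theta(\bar\rho\,D_tG)$, which is the continuity equation for $(\rho,w)$. Both $G$ and $\nu$ vanish where $c=m=0$. For large $k$ we therefore have a plan, at rest on $[\tf-\tau,\tf]$.

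We let $k\to\infty$ with everything else fixed. Then
\[
\rho=\bar\rho\,\partial_yF_c+O(1/k),\qquad\pi=\bar\pi\,\partial_yF_{c+m}+O(1/k),\qquad w=\bar w+O(1/k).
\]
As in \eqref{pihat}, the expansion of $\pi$ may be differentiated in time. Averaging over $y$ gives $\E\to\bar\E$. Together with \eqref{profile}, Minkowski's inequality and $\chi\le1$, it also gives \eqref{hiddenspeed}. The bound on $\|\partial_tU\|_\infty$ follows from $\partial_c\ln\n_c=O(R)$.

It remains to compute $\sigma$. The field $\bar w$ does not act on the fast variable. By \eqref{profile},
\begin{equation}\label{sigmak}
\sigma=\bar\sigma+\bar w\cdot\nabla_x\nu+\frac\zeta{Z_c'}\,(D_tc)\,\partial_z\nu+O(1/k),
\end{equation}
where $\nabla_x$ is taken at fixed $z$. For $|z|\le R$ we have $\nu=m^2/2-m(z-c)$, and the main term of \eqref{sigmak} becomes
\[
\bar\sigma-m\,\partial_tc+(m+c-z)\,\bar w\cdot\nabla m .
\]
Where $\chi=1$, we have $\nabla\chi=0$, and this expression lies in $[-2S,0]$ by \eqref{slack}. Where $\nabla\psi=0$, it equals $-\chi^2S$, which also lies in $[-2S,0]$.

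The remaining points have $|z|>R$ or belong to the exceptional set in \eqref{tubes}. Their limiting mass is $O(V^{-\infty})$. There the main term of \eqref{sigmak} is bounded by a power of $V$, because $\chi$ is differentiated only along $\nabla\psi$ and $\nu=0$ for $|z|\ge3R$. For large $k$ we conclude that
\[
\Delta=O(V^{-\infty}),\qquad-\iint\rho\,\sigma\le2\iint\bar\rho\,S+O(V^{-\infty}).
\]
Now \eqref{planwork} gives \eqref{hiddenwork}. \qed

\section{Synthesis in one dimension}\label{app:one}

We prove \ref{R3} for $d=1$. By monotonicity in the speed limit, it suffices to take $V=2^L$ and to find protocols with $\Sp_p=O(V)$ and $\W=\W_\infty+O(V^{-2})$. We block the current at $2^L$ points and release them level by level. The hierarchy resembles the branched microstructures of \cite{KM94}, with time in place of the distance from the boundary.

We use $\bar\rho$, $\bar w$ and $\psi$ from Section~\ref{sec:turnpike}, and describe the window $t\le h$. Place the origin at a critical point of $\psi$, so that $\bar w$ vanishes there. For $1\le n\le L$, call the odd multiples of $2^{-n}$ the points of level $n$. Put
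\[
t_n=\frac{\varkappa\,2^{-n}}V,\qquad\delta_n=\frac1{4V}\max\big\{2^{-n},\,2^{-(L-n)/(2p)}\big\},
\]
where $\varkappa$ is a small constant. Then $\sum_n\delta_n=O(1/V)$. Take $\alpha=0$ for $t<t_L/2$ and $\alpha=1$ afterwards.

\subsection{The current}

The intervals $|x-x_j|<\delta_n$, where $x_j$ has level $n$, are disjoint and avoid the origin. On each of them put
\[
J(t,x)=\beta\Big(\frac{2|x-x_j|}{\delta_n}\Big)\,\beta\Big(\frac t{t_n}\Big)\int_0^t\bar\rho\bar w\,\dd t',
\]
and put $J=0$ elsewhere. Define $\rho=\bar\rho+\partial_xJ$ and $\rho w=\bar\rho\bar w-\partial_tJ$. This pair solves the continuity equation. Since $|\partial_xJ|\le Ct_n/\delta_n\le4C\varkappa$, we can fix $\varkappa$ so that $\bar\rho/2\le\rho\le2\bar\rho$.

The velocity vanishes at points of level $n$ until time $t_n$. Around them, it equals $\bar w$ after time $2t_n$. On their intervals, $w=O(1)$, $\partial_tw=O(1/t_n)$ and $\partial_t\rho=O(1/\delta_n)$. The change in $\E$ is therefore $O(\sum_n2^n\delta_nt_n)=O(V^{-2})$, and
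\[
\int|\partial_t\rho|^p\le C+C\sum_n2^n\delta_n^{1-p}\le C+CV^{p-1}\sum_n2^n\,2^{(L-n)/2}=O(V^p).
\]

\subsection{The potential}

Let $P_n$ denote averaging over dyadic intervals of length $2^{-n}$, so that $P_0\psi=0$. Each point $x_j$ of level $n$ is the midpoint of a dyadic interval of length $2^{1-n}$. On that interval define
\[
Y_n(t,x)=\int_{x_j-2^{-n}}^x(w-\bar w)\,\mathbf 1_{\{|x'-x_j|<\delta_n\}}\,\dd x' .
\]
For $t\ge t_L/2$ set
\[
\mu=-\psi+\sum_{n=1}^L\Big[\beta\Big(\frac{2t}{t_n}\Big)(P_n-P_{n-1})\psi-Y_n\Big].
\]
Away from its jumps, $\partial_x\mu=-w$. The first term in the bracket jumps only at the origin and at levels up to $n$, and it vanishes for $t\ge t_n$. The second jumps only at the origin and at levels below $n$, and it vanishes for $t\ge2t_n$. Thus $\mu$ jumps only where $w=0$. After time $2t_1$ we have $\rho=\bar\rho$ and $\mu=-\psi$, and we keep these along the turnpike.

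At each time, at most one factor $\beta(2t/t_n)$ is varying. It contributes $O(2^{-n}/t_n)=O(V)$ to $\partial_t\mu$. Also $\partial_tY_n=O(\delta_n/t_n)=O(2^n)$, and these terms sum to $O(V)$. At $t=t_L/2$ we have $\mu=P_L\psi-\psi-\sum_nY_n=O(1/V)$. Before that time $w=0$, and we interpolate $\mu$ linearly from zero. Since $t_L=\varkappa V^{-2}$, we get $\mu=O(1)$ and $\partial_t\mu=O(V)$ throughout.

\subsection{Completion of the synthesis}

Reversing time together with the signs of $w$ and $\mu$ preserves both the continuity equation and $\sigma$. We use the reversed construction at the other end of the horizon, finishing at $\tf-\tau$ with $\tau=V^{-2}$, and then stay at rest.

Finally, convolve $\mu$ in $x$ with a mollifier of width $\varepsilon$, and let $\pi\propto\rho\,\e^{-\mu^\varepsilon}$. This gives a plan with $\Sp_p=O(V)$ and, by \eqref{Ebar}, $\E=O(V^{-2})$. Its $\|\partial_tU\|_\infty$ is bounded uniformly in $\varepsilon$. The field $w$ is Lipschitz in $x$ and vanishes at the jumps of $\mu$. Hence $\sigma=w\,(w+\partial_x\mu^\varepsilon)\to0$ in $L^1$ as $\varepsilon\to0$ at fixed $V$. For small $\varepsilon$, equation \eqref{planwork} and Lemma~\ref{lem:barriers} give the required protocol. \qed

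\end{document}
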